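# State constrained optimal control with discontinuous states: multiplier rules, and pointwise complementarity under a maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex control problems whose Slater condition holds in a norm that is too strong for general states. We prove a multiplier rule that contains Schiela's theorem and also covers arbitrary pointwise control bounds, provided sufficiently integrable controls have regular states. For continuous scalar state bounds on the whole domain, a regular Slater control and a solution operator with a maximum principle, we show more. The state has a canonical value almost everywhere with respect to the multiplier, and the classical optimality system with pointwise complementarity is necessary and sufficient. This covers distributed and Neumann control of second order elliptic and parabolic equations with bounded symmetric coefficients on Lipschitz domains of any dimension $d\ge2$.

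**MSC 2020:** 49K20, 49K27

**Keywords:** optimal control, state constraints, discontinuous states, complementarity

## 1 Introduction

The classical optimality system for pointwise state constraints contains a measure that is concentrated where the state touches its bounds [1, 3, 4]. Its derivation needs continuous states. Square integrable controls do not provide them in three-dimensional Neumann control, nor in most parabolic problems.

Schiela [17, Theorem 3.4] showed that measure valued multipliers can exist nevertheless. His theorem has two limitations. First, every control must be a multiple of the sum of a regular and an admissible control. This fails for the constraint $u\ge0$ in $L_2$ when the regular controls form a smaller Lebesgue space. Second, the multiplier acts on the optimal state through a limit of integrals, so complementarity is not a pointwise statement. An integral representation is given only for positive multipliers and under an additional lattice estimate [17, Proposition 3.7].

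We address both points. Theorem 3.1 is an abstract rule that implies Schiela's theorem. It yields necessary and sufficient conditions for arbitrary pointwise control bounds and convex state constraints with a Slater point, if controls in some $L_s$, $s<\infty$, have regular states. Our main result, Theorem 3.8, concerns continuous one-sided or two-sided bounds on a scalar state, imposed on the whole domain. Given a maximum principle and a Slater control in $L_s$, it restores the classical pointwise system, although the optimal state may be discontinuous.

The main step is a truncation: a feasible control can be made bounded, and kept feasible, by moving it pointwise towards the Slater control. This leads to a Green formula for signed measures and discontinuous states.

We verify the maximum principle for elliptic and parabolic equations. The necessary conditions then extend to monotone semilinear equations with two-sided bounds and a linearized Slater condition. An example shows that the two parts of a bilateral multiplier need not lie in Schiela's multiplier space. For general convex objectives this answers the question in [17, Remark 5.3(v)].

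## 2 The Optimal Control Problem

We consider
$$\min\ j(u,Su)\quad\text{s.t.}\quad u\in\mathcal U,\quad Su\in\mathcal Y \tag{P}$$
in three nested frameworks. The first is assumed throughout.

**Framework 2.1 (Abstract problem).**

(i) $U$, $Y$, $Y_\infty$ are Banach spaces, and $Y_\infty$ is continuously and injectively embedded in $Y$.

(ii) $S:U\to Y$ is linear and continuous.

(iii) $j:U\times Y\to\mathbb R$ is convex and continuous. The sets $\mathcal U\subset U$ and $\mathcal Y\subset Y$ are convex.

The *regular controls* form the Banach space
$$D:=\{v\in U:Sv\in Y_\infty\},\qquad \|v\|_D:=\|v\|_U+\|Sv\|_{Y_\infty}.$$
A pair $(u,w)\in\mathcal U\times Y_\infty$ is *admissible* if $Su+w\in\mathcal Y$. A control $u$ is *feasible* if $(u,0)$ is admissible.

**Assumption 2.2 (Slater condition).** There are $\check u\in\mathcal U$ and $\tau>0$ such that $(\check u,w)$ is admissible whenever $\|w\|_{Y_\infty}\le\tau$.

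The hypotheses of [17, Theorem 3.4] include all of the above. They also include closedness of $\mathcal U$ and the existence of a subspace $U_\infty\subset D$ with
$$U_\infty\text{ dense in }U,\qquad U=\bigcup_{\lambda>0}\lambda(U_\infty+\mathcal U). \tag{1}$$
We use a weaker property, and only for sufficiency.

**Definition 2.3.** $\mathcal U$ has the *exchange property* if for all $u_0,u_1\in\mathcal U$ there are $v_k,v_k'\in D$ with
$$u_0+v_k\in\mathcal U,\qquad u_1-v_k'\in\mathcal U,\qquad v_k\to u_1-u_0\ \text{ in }U,\qquad \|v_k-v_k'\|_D\to0 .$$

**Framework 2.4 (Pointwise control constraints).**

(i) $U=L_r(\Sigma)$ for a finite measure space $(\Sigma,m)$ and $1\le r<\infty$.

(ii) $\mathcal U=\{u\in U:u_a\le u\le u_b\text{ a.e.}\}$, with measurable bounds that may take infinite values.

(iii) $S$ maps $L_s(\Sigma)$ continuously into $Y_\infty$ for some $s\in[r,\infty)$ with $s>1$. We write $s'=s/(s-1)$.

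Here the exchange property always holds: take $v_k=v_k'=(u_1-u_0)1_{\{|u_1-u_0|\le k\}}$.

**Framework 2.5 (Pointwise state constraints).** Framework 2.4 holds with the following data.

(i) $Q$ is a compact metric space, $m$ is a finite Borel measure with support $Q$, and $\Sigma\subset Q$ is a Borel set. Controls are extended by zero to $Q$.

(ii) $G$ is a bounded linear operator on $L_1(m)$ that maps $L_s(m)$ compactly into $C(Q)$.

(iii) $S=G|_U$, $Y_\infty=C(Q)$, and $Y$ is a Lebesgue space over $(Q,m)$ with finite exponent.

(iv) $\mathcal Y=\{y\in Y:y_a\le y\le y_b\text{ a.e.}\}$. Each bound is either continuous or absent, that is, $y_a\equiv-\infty$ or $y_b\equiv\infty$.

"A.e." refers to $m$ unless another measure is named. We write $M(Q)=C(Q)^*$.

**Assumption 2.6 (Maximum principle).**

(i) If $f\in L_\infty(m)$, $c\ge0$ is a constant, and $Gf\le c$ a.e. on $\{f>0\}$, then $Gf\le c$ on $Q$.

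(ii) For each strictly positive $\phi\in C(Q)$ and each $\varepsilon>0$ there is $\delta>0$ with the following property. If $f\in L_\infty(m)$, $Gf\le\phi$ a.e. on $\{f>0\}$, and $m(\{Gf>\phi\})\le\delta$, then $Gf\le\phi+\varepsilon$ on $Q$.

Part (i) is a form of the complete maximum principle of potential theory [12]. It implies that $G$ is positive. Part (ii) is an approximate version for variable bounds. Both are verified in Section 5.2.

## 3 Main Results

Let $\bar u$ be feasible and $\bar y=S\bar u$. For $j^*=(j_u^*,j_y^*)\in\partial j(\bar u,\bar y)$ we put
$$\ell:=j_u^*+S^*j_y^*\in U^*.$$
All proofs are given in Section 4.

### 3.1 An abstract multiplier rule

**Theorem 3.1.** *Let Assumption 2.2 hold. If $\bar u$ solves* (P)*, there are $j^*\in\partial j(\bar u,\bar y)$ and $\mu\in Y_\infty^*$ such that*
$$\langle\ell,v\rangle+\langle\mu,Sv\rangle\ge0\qquad\text{for all }v\in D\text{ with }\bar u+v\in\mathcal U, \tag{2}$$
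*and such that, for every admissible pair $(u,w)$,*
$$\limsup_{k\to\infty}\,\langle\mu,Sv_k+w\rangle\le0\qquad\text{if }v_k\in D,\ \ u-v_k\in\mathcal U,\ \ v_k\to u-\bar u\text{ in }U. \tag{3}$$
*If $\mathcal U$ has the exchange property, these conditions are also sufficient.*

The multipliers of [17] are functionals on $\tilde Y=\operatorname{ran}S+Y_\infty$, normed by $\inf\{\|u\|_U+\|w\|_{Y_\infty}:y=Su+w\}$.

**Corollary 3.2.** *Let $\mathcal U$ be closed and let* (1) *hold. Then $\mathcal U$ has the exchange property. Every $\mu$ satisfying* (2) *and* (3) *extends to some $y^*\in\tilde Y^*$, and with $u^*:=-\ell-y^*\circ S\in U^*$,*
$$\langle y^*,y-\bar y\rangle\le0\quad\forall y\in\mathcal Y\cap\tilde Y,\qquad\langle u^*,u-\bar u\rangle\le0\quad\forall u\in\mathcal U. \tag{4}$$
*In particular, Theorem 3.1 implies* [17, Theorem 3.4].

Without (1), a multiplier in $\tilde Y^*$ need not exist (Example 5.4). For pointwise control constraints the following statement takes its place. The set $\mathcal Y$ is still arbitrary, so gradient constraints and systems are allowed.

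**Theorem 3.3.** *In Framework 2.4, let Assumption 2.2 hold. For $\mu\in Y_\infty^*$ let $q\in L_{s'}(\Sigma)$ represent the functional $v\mapsto\langle\mu,Sv\rangle$ on $L_s(\Sigma)$. Then $\bar u$ solves* (P) *if and only if there are $j^*\in\partial j(\bar u,\bar y)$ and $\mu\in Y_\infty^*$ such that*
$$\ell+q\ge0\ \text{ a.e. on }\{\bar u<u_b\},\qquad \ell+q\le0\ \text{ a.e. on }\{\bar u>u_a\}, \tag{5}$$
*and every admissible pair $(u,w)$ satisfies*
$$q(u-\bar u)\in L_1(\Sigma),\qquad\int_\Sigma q(u-\bar u)\,dm+\langle\mu,w\rangle\le0. \tag{6}$$

### 3.2 Values of discontinuous states

In this subsection Framework 2.5 and Assumption 2.6 are in force. Let $G^*:M(Q)\to L_{s'}(m)$ be the adjoint of $G$. For $0\le f\in L_1(m)$ we always use the representative
$$Gf(x):=\int f\,G^*\delta_x\,dm=\sup_n\,G(\min(f,n))(x)\in[0,\infty].$$
It is lower semicontinuous and countably additive in $f$. By monotone convergence,
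$$\int Gf\,d\nu=\int f\,G^*\nu\,dm\qquad\text{for }0\le\nu\in M(Q). \tag{7}$$

If $u$ changes sign, $Gu^+(x)$ and $Gu^-(x)$ may both be infinite. We therefore use a definition modelled on Cartan's fine limits, see [8].

**Definition 3.4.** A function $y\in L_1(m)$ has the *precise value* $y^\sharp(x)\in\mathbb R$ at $x\in Q$ if there are $u_k\in L_\infty(m)$ and $0\le f\in L_1(m)$ with
$$Gf(x)<\infty,\qquad|y-Gu_k|\le2^{-k}Gf\ \text{ a.e.},\qquad Gu_k(x)\to y^\sharp(x). \tag{8}$$

**Proposition 3.5.** *Where it exists, $y^\sharp(x)$ is unique and depends linearly and monotonically on $y$. If $u\in L_1(m)$ and $G|u|(x)<\infty$, then $(Gu)^\sharp(x)=Gu^+(x)-Gu^-(x)$. In particular, $(Gu)^\sharp=Gu$ on $Q$ for $u\in L_s(m)$.*

For the equations of Section 5, precise values are limits of local averages (Proposition 5.1).

**Theorem 3.6 (Truncation).** *Let $y_a<0<y_b$ on $Q$, and let $u\in L_1(m)$ satisfy $y_a\le Gu\le y_b$ a.e. There are measurable $\theta_k:Q\to[0,1]$ with*
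$$\theta_k\to1\ \text{ a.e.},\qquad\theta_ku\in L_\infty(m),\qquad y_a\le G(\theta_ku)\le y_b\ \text{ on }Q.$$

For such bounds and $\mu\in M(Q)$ with Jordan parts $\mu^\pm$, put
$$\sigma(\mu):=\int y_b\,d\mu^+-\int y_a\,d\mu^-=\sup\Big\{\int w\,d\mu:\ w\in C(Q),\ y_a\le w\le y_b\Big\}.$$
This number is finite exactly when the part of $\mu$ belonging to any absent bound vanishes.

**Theorem 3.7 (Green formula).** *Let $y_a$, $y_b$, $u$ be as in Theorem 3.6, and let $y=Gu$. Let $\mu\in M(Q)$ and $q=G^*\mu$ satisfy $\sigma(\mu)<\infty$ and $(qu)^-\in L_1(m)$. Then $qu\in L_1(m)$. Moreover, $y^\sharp$ exists and lies between $y_a$ and $y_b$ at $|\mu|$-almost every point, $y^\sharp\in L_1(|\mu|)$, and*
$$\int qu\,dm=\int y^\sharp\,d\mu. \tag{9}$$

We do not assume that $|u|\,G^*|\mu|$ is integrable, so (9) is not an instance of Fubini's theorem.

### 3.3 Pointwise optimality conditions

**Theorem 3.8.** *In Framework 2.5, let Assumption 2.6 hold, and let Assumption 2.2 hold with $\check u\in L_s(\Sigma)$. A feasible control $\bar u$ solves* (P) *if and only if there are $j^*\in\partial j(\bar u,\bar y)$ and $\mu\in M(Q)$ such that, with $p:=S^*j_y^*+G^*\mu$ on $\Sigma$,*
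$$j_u^*+p\ge0\ \text{ a.e. on }\{\bar u<u_b\},\qquad j_u^*+p\le0\ \text{ a.e. on }\{\bar u>u_a\}, \tag{10}$$
$$\bar y^\sharp=y_b\quad\mu^+\text{-a.e.},\qquad\bar y^\sharp=y_a\quad\mu^-\text{-a.e.} \tag{11}$$
*Condition* (11) *includes the existence of these precise values. Furthermore, the feasible controls in $\check u+L_\infty(\Sigma)$ are dense in the feasible set.*

By the last assertion there is no Lavrentiev gap: restricting (P) to continuous states does not change its infimum.

## 4 Proof of the Main Results

Section 4.1 uses only the standard tools of Appendix A. Sections 4.2–4.5 take place in Framework 2.5 under Assumption 2.6.

### 4.1 Construction of the multiplier

*Proof of Theorem 3.1.* We use a perturbation function in the sense of Rockafellar [16]. Let $\bar u$ be optimal. By (A1) there is $j^*\in\partial j(\bar u,\bar y)$ with $\langle\ell,u-\bar u\rangle\ge0$ for all feasible $u$. The function
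$$\varphi(w):=\inf\{\langle\ell,u-\bar u\rangle:(u,w)\text{ admissible}\}$$
is convex on $Y_\infty$. It satisfies $\varphi(0)=0$, and $\varphi(w)\le\langle\ell,\check u-\bar u\rangle$ for $\|w\|_{Y_\infty}\le\tau$. By (A2) it has a subgradient $\mu$ at $0$, so
$$\langle\mu,w\rangle\le\langle\ell,u-\bar u\rangle\qquad\text{for all admissible }(u,w). \tag{12}$$
The pair $(\bar u+v,-Sv)$ gives (2). The pairs $(u-v_k,w+Sv_k)$ give (3), because $u-v_k\to\bar u$.

Conversely, assume (2) and (3), and let $u$ be feasible. Take $v_k,v_k'$ from Definition 2.3 with $u_0=\bar u$ and $u_1=u$. Since $\langle\mu,S(v_k-v_k')\rangle\to0$,
$$\langle\ell,u-\bar u\rangle=\lim\,\langle\ell,v_k\rangle\ge-\limsup\,\langle\mu,Sv_k\rangle=-\limsup\,\langle\mu,Sv_k'\rangle\ge0.$$
The subgradient inequality now shows that $\bar u$ is optimal. □

*Proof of Corollary 3.2.* Apply (A3) to the addition map on the closed convex set $\mathcal U\times D\subset U\times D$. By (1), its image $\mathcal U+D$ has an interior point. The image is invariant under translations by the dense subspace $D$, so $\mathcal U+D=U$.

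Apply (A3) again, at $(u,0)$ with $u\in\mathcal U$, and use convexity. This gives $\rho=\rho(u)>0$ such that
$$\|e\|_U\le\rho\quad\Longrightarrow\quad u+e-d\in\mathcal U\ \text{ for some }d\in D\text{ with }\|d\|_D\le\|e\|_U/\rho. \tag{13}$$
Given $u_0,u_1\in\mathcal U$, choose $\hat v_k\in D$ with $e_k:=u_1-u_0-\hat v_k\to0$. By (13) there are $d_k,d_k'\to0$ in $D$ such that $u_1-e_k-d_k$ and $u_0+e_k-d_k'$ lie in $\mathcal U$ for large $k$. Then $v_k=\hat v_k-d_k$ and $v_k'=\hat v_k+d_k'$ prove the exchange property.

Now let $\mu$ satisfy (2) and (3). For $e\in D$ with $\|e\|_U\le\rho(\bar u)$, insert $v=e-d$ from (13) into (2). This gives $\langle\mu,Se\rangle\ge-C$ with $C$ independent of $e$. Hence $\mu\circ S$ extends from $D$ to some $\xi\in U^*$. Define
$$\langle y^*,Su+w\rangle:=\langle\xi,u\rangle+\langle\mu,w\rangle.$$
This is well defined, since $Su+w=0$ implies $u\in D$, and it is bounded on $\tilde Y$.

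Because $\mathcal U+D=U$, every $y\in\mathcal Y\cap\tilde Y$ equals $Su+w$ for an admissible pair. The two inequalities in (4) therefore follow from (3) and (2) by passing to the limit along exchange sequences. Conversely, adding them shows that (4) implies optimality.

It remains to recover the adjoint state of [17]. There one has $A_\infty S=B$ on $U_\infty$, where $A_\infty$ is a closed, densely defined, injective operator from $Y_\infty$ to a Banach space, with closed range. By (A4) there is $r^*$ with $A_\infty^*r^*=-(j_y^*+\mu)$. Thus
$$\langle j_y^*+y^*,y\rangle+\langle r^*,A_\infty y\rangle=0,\qquad\langle j_u^*+u^*,v\rangle-\langle r^*,Bv\rangle=0$$
for $y\in\operatorname{dom}A_\infty$ and $v\in U_\infty$. These spaces are dense in $\tilde Y$ and $U$, respectively. So these are the adjoint and gradient equations of [17, Theorem 3.4]. In turn, they imply $u^*=-\ell-y^*\circ S$. □

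*Proof of Theorem 3.3.* Let $\bar u$ be optimal and take $j^*,\mu$ from Theorem 3.1. For measurable $E$, insert the bounded functions
$$v=1_E\big(\operatorname{Proj}_{[u_a,u_b]}(\bar u\pm1)-\bar u\big)$$
into (2). This gives (5).

For admissible $(u,w)$, use $v_k=(u-\bar u)1_{\{|u-\bar u|\le k\}}$ in (3). By (5), the functions $(\ell+q)v_k$ are nonnegative and increase to $(\ell+q)(u-\bar u)$. Also $\ell v_k\to\ell(u-\bar u)$ in $L_1$. Monotone convergence yields (6).

Conversely, (5) and (6) give $\int\ell(u-\bar u)\,dm\ge-\int q(u-\bar u)\,dm\ge0$ for every feasible $u$. □

### 4.2 Domination

**Lemma 4.1.** *Let $h\in L_\infty(m)$ and $0\le f\in L_1(m)$. If $Gh\le Gf$ a.e. on $\{h>0\}$, then $Gh\le Gf$ everywhere on $Q$.*

*Proof.* Fix $\varepsilon>0$ and put
$$f_n=\min(f,n),\qquad E_n=\{Gh\le Gf_n+\varepsilon\},\qquad h_n=h-h^+1_{Q\setminus E_n}.$$
The set $\{h_n-f_n>0\}$ lies in $E_n$, where $G(h_n-f_n)\le Gh-Gf_n\le\varepsilon$. Assumption 2.6(i) gives $Gh_n\le Gf_n+\varepsilon\le Gf+\varepsilon$ on $Q$.

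The sets $E_n$ increase and cover almost all of $\{h>0\}$. Hence $h_n\to h$ in $L_s$, and $Gh_n\to Gh$ uniformly. Finally let $\varepsilon\to0$. □

*Proof of Proposition 3.5.* Let $y\le y'$ a.e., and let $(u_k,f)$ and $(u_k',f')$ be corresponding data in (8). Then $G(u_k-u_k')\le2^{-k}G(f+f')$ a.e. By Lemma 4.1 this also holds at $x$. Letting $k\to\infty$ proves monotonicity, and hence uniqueness. Linearity is immediate from (8).

If $G|u|(x)<\infty$, choose truncations $u_k$ of $u$ with $\|u-u_k\|_{L_1}+G|u-u_k|(x)\le4^{-k}$. Then (8) holds with $f=\sum_k2^k|u-u_k|$. □

### 4.3 Truncation of feasible controls

Cutting off large values of $u$ can violate the state bounds by a large amount. We therefore also switch the control off wherever it pushes the new state further beyond a bound. The device is related to the bounded penalization of Lewy and Stampacchia [13].

*Proof of Theorem 3.6.* Fix $\varepsilon>0$ and put
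$$u_n=u1_{\{|u|\le n\}},\qquad r_n=G|u-u_n|,\qquad\beta(t)=\min(1,t^+/\varepsilon),$$
with $\beta(-\infty)=0$. Then $r_n\to0$ in $L_1(m)$.

*Step 1: a feedback equation.* For $z\in C(Q)$ let
$$V(z)=u_n-\beta(z-y_b-\varepsilon)\,u_n^++\beta(y_a-\varepsilon-z)\,u_n^-.$$
The map $z\mapsto GV(z)$ is continuous on $C(Q)$. Its range is relatively compact, since $|V(z)|\le n$. Schauder's theorem gives a fixed point $z=Gv$ with $v=V(z)$.

We can write $v=\theta u$ with $0\le\theta\le1$, where $\theta=1$ outside $\{|u|>n\}\cup N_n$ and
$$N_n:=\{z>y_b+\varepsilon\}\cup\{z<y_a-\varepsilon\}.$$
By the definition of $\beta$,
$$z\le y_b+2\varepsilon\ \text{ on }\{v>0\},\qquad z\ge y_a-2\varepsilon\ \text{ on }\{v<0\}. \tag{14}$$

*Step 2: the feedback acts on a small set.* Let $h=v-u_n$. Almost everywhere on $\{h>0\}$ we have $z<y_a\le Gu$, and hence
$$Gh=z-Gu_n\le G(u-u_n)\le r_n.$$
Lemma 4.1 gives $Gh\le r_n$ on $Q$. The same argument with the upper bound gives $-Gh\le r_n$. Thus $|z-Gu|\le2r_n$ a.e. Since $Gu$ respects the bounds,
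$$m(N_n)\le2\|r_n\|_{L_1}/\varepsilon\to0.$$

*Step 3: uniform bounds.* By (14) and Step 2, for large $n$ we can apply Assumption 2.6(ii) to $(f,\phi)=(v,y_b+2\varepsilon)$ and to $(-v,-y_a+2\varepsilon)$, omitting an absent bound. This gives
$$y_a-3\varepsilon\le z\le y_b+3\varepsilon\quad\text{on }Q.$$
For large $n$ we also have $m(\{\theta\ne1\})\le\varepsilon$.

Choose a constant $0<\tau_0\le\min(y_b,-y_a)$. After division of $\theta$ by $1+3\varepsilon/\tau_0$, the state $G(\theta u)$ satisfies the original bounds. Taking $\varepsilon=2^{-k}$ defines $\theta_k$, and the Borel–Cantelli lemma shows that $\theta_k\to1$ a.e. □

### 4.4 The Green formula

Cancellation may make $|G^*\mu|$ much smaller than $G^*|\mu|$. The next lemma shows that the smaller weight suffices to control uniformly bounded states.

**Lemma 4.2.** *Let $\mu\in M(Q)$, $q=G^*\mu$, and $c,\eta>0$. There is $\delta>0$ with the following property. If $g\in L_\infty(m)$ satisfies $|Gg|\le c$ and $\int(1+|q|)|g|\,dm\le\delta$, then there is $v$ with*
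$$0\le v\le|g|,\qquad|Gg|\le Gv\ \text{ on }Q,\qquad\int Gv\,d|\mu|\le\eta.$$
*If $\mu$ has one sign, the condition $|Gg|\le c$ can be omitted.*

*Proof.* If $\mu$ has one sign, take $v=|g|$ and use (7). Assume from now on that $\mu^+$ and $\mu^-$ are both nonzero.

*Step 1: a bounded majorant.* As in Section 4.3, Schauder's theorem yields a solution of
$$v=|g|\min\big(1,(2-Gv/c)^+\big).$$
On $\{v>0\}$ we have $Gv<2c$. On $\{\pm g-v>0\}$ we have $v<|g|$, and hence $Gv>c\ge\pm Gg$. Assumption 2.6(i), applied to $v$ and to $\pm g-v$, gives
$$|Gg|\le Gv\le2c\quad\text{on }Q.$$
After scaling, it remains to prove the following for bounded $v_k\ge0$:
$$Gv_k\le1,\quad\int(1+|q|)v_k\,dm\to0\qquad\Longrightarrow\qquad\int Gv_k\,d|\mu|\to0. \tag{15}$$

*Step 2: localization.* Let $K,F\subset Q$ be disjoint and compact. We claim that $G(v_k1_F)\to0$ uniformly on $K$.

Given $\varepsilon\in(0,1)$, choose a continuous $\phi\ge\varepsilon$ with $\phi=\varepsilon$ on $K$ and $\phi=1$ on $F$. Then $G(v_k1_F)\le\phi$ on $F$, and
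$$m(\{G(v_k1_F)>\phi\})\le\|Gv_k\|_{L_1}/\varepsilon\to0.$$
Assumption 2.6(ii) gives $G(v_k1_F)\le2\varepsilon$ on $K$ for large $k$, which proves the claim.

*Step 3: separation of the signs.* Given $\varepsilon>0$, choose disjoint nonempty compact sets $K_\pm$ with $\mu^\pm(Q\setminus K_\pm)\le\varepsilon$. Put
$$F_\pm=\{x:\operatorname{dist}(x,K_\pm)\le\operatorname{dist}(x,K_\mp)\}.$$
Let $v_k'=v_k1_{F_+}$ and $v_k''=v_k-v_k'$, so that $0\le v_k''\le v_k1_{F_-}$. Then
$$\int Gv_k\,d|\mu|=\int q(v_k'-v_k'')\,dm+2\int Gv_k''\,d\mu^++2\int Gv_k'\,d\mu^-.$$
The first term on the right tends to zero. By Step 2, $Gv_k''\to0$ uniformly on $K_+$ and $Gv_k'\to0$ uniformly on $K_-$. Both functions are at most $1$. So the upper limit of the left side is at most $4\varepsilon$, and (15) follows. □

*Proof of Theorem 3.7.* Let $u_k=\theta_ku$ be given by Theorem 3.6. Then
$$\int qu_k\,dm=\int Gu_k\,d\mu\le\sigma(\mu). \tag{16}$$
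Since $qu_k\ge-(qu)^-$, Fatou's lemma gives $qu\in L_1(m)$. By dominated convergence, $\int(1+|q|)|u_k-u|\,dm\to0$.

Either $\mu$ has one sign, or both bounds are present and the $Gu_k$ are uniformly bounded. In both cases Lemma 4.2 applies to differences of the $u_k$. After passing to a subsequence, we obtain $v_k\ge0$ with
$$|Gu_{k+1}-Gu_k|\le Gv_k,\qquad\|v_k\|_{L_1}+\int Gv_k\,d|\mu|\le4^{-k}.$$
Put $f=\sum_k2^kv_k$. Then $f\in L_1(m)$, $Gf\in L_1(|\mu|)$, and
$$|Gu_l-Gu_k|\le2^{-k}Gf\quad\text{on }Q\text{ for }l>k.$$

Letting $l\to\infty$ gives $|y-Gu_k|\le2^{-k}Gf$ a.e. The estimate also shows that $Gu_k(x)$ converges wherever $Gf(x)<\infty$, hence $|\mu|$-a.e. By Definition 3.4 the limit is $y^\sharp(x)$, and it inherits the bounds. The convergence holds in $L_1(|\mu|)$ as well, so the equality in (16) yields (9). □

### 4.5 Complementarity

*Proof of Theorem 3.8.* Translate controls by $\check u$ and states by the continuous function $G\check u$. By Proposition 3.5 this is compatible with precise values. We may therefore assume that $\check u=0$ and $y_a<0<y_b$.

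If $u$ is feasible, then so are the controls $\theta_ku$ of Theorem 3.6, and they converge to $u$ in $U$. This proves the density assertion. For the rest, put $q=G^*\mu$ and note that (10) is the same as (5).

*Necessity.* Take $j^*,\mu$ from Theorem 3.3. Apply (6) to the pairs $(0,w)$ with $w\in C(Q)$ and $y_a\le w\le y_b$. This gives $q\bar u\in L_1$ and $\sigma(\mu)\le\int q\bar u\,dm$. By Theorem 3.7,
$$\int(y_b-\bar y^\sharp)\,d\mu^++\int(\bar y^\sharp-y_a)\,d\mu^-=\sigma(\mu)-\int q\bar u\,dm\le0.$$
Both integrands are nonnegative, so (11) holds.

*Sufficiency.* Assume (10) and (11). Precise values are finite, so $\sigma(\mu)<\infty$.

We first show that $q\bar u\in L_1$. Since $0\in\mathcal U$, (5) gives $q\bar u\le-\ell\bar u$, and thus $(q\bar u)^+\in L_1$. There are three cases.

- If $\mu^+$ and $\mu^-$ are both nonzero, both bounds are present. Theorem 3.7, applied to $-\mu$, gives the claim.
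- If $0\ne\mu\ge0$, then $G\bar u^+\in L_1(\mu)$ by (7). Proposition 3.5, applied to $G(\min(\bar u^-,n))\le G\bar u^+-\bar y$, gives $G\bar u^-\le G\bar u^+-y_b$ $\mu$-a.e. Now (7) shows that $q\bar u^-\in L_1$.
- The case $0\ne\mu\le0$ is symmetric, and $\mu=0$ is trivial.

Theorem 3.7 and (11) now give $\int q\bar u\,dm=\sigma(\mu)$.

Let $u$ be feasible. By (5), $qu\ge q\bar u-\ell(u-\bar u)$, and the right side is integrable. Theorem 3.7 therefore applies to $u$ and gives $\int qu\,dm\le\sigma(\mu)$. Consequently
$$\int\ell(u-\bar u)\,dm\ge\int q\bar u\,dm-\int qu\,dm\ge0,$$
and $\bar u$ is optimal. □

## 5 Applications

### 5.1 Relation to known results

If all states are continuous, (10) and (11) form the classical system of [1, 3, 4]. Recent work, for example [5], still secures continuity through two-sided control bounds.

The closest result for discontinuous states is [17]. The use of a second topology for the Slater condition is taken from there. In [17, Section 5.3], a one-sided control bound is treated by building $U$ from the active set of the unknown solution and deleting the bound elsewhere. Theorems 3.3 and 3.8 need no such step.

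Christof and Vexler [6] treat distributed parabolic control in any dimension, without control bounds or a Slater point. They assume instead that the state bound is compatible with the differential operator, and they obtain additional regularity. Their theorem and ours do not contain each other.

Formula (9) is in the spirit of Brezis and Browder [2], who represent a Sobolev duality by an integral under a one-sided integrability condition. Here $u$ is only integrable and $\mu$ is a finite measure, so no duality pairing is given in advance. Density under pointwise constraints is studied in [11]. Theorem 3.6 has the additional feature that the approximating right-hand sides lie pointwise between $0$ and $u$.

### 5.2 Elliptic and parabolic operators

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $\kappa\in L_\infty(\Omega;\mathbb R^{d\times d})$ be symmetric and uniformly positive definite. We consider the weak forms of
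$$Ly=-\operatorname{div}(\kappa\nabla y)+ay\quad\text{on }Q=\overline\Omega,$$
$$Ly=\partial_ty-\operatorname{div}(\kappa\nabla y)+ay\quad\text{on }Q=[0,T]\times\overline\Omega,$$
with bounded measurable $a\ge0$ and, in the second case, zero initial values. The boundary condition is either a homogeneous Dirichlet condition or a Neumann condition. In the elliptic Neumann case we assume $a\not\equiv0$. Let $Q_0$ be the union of the initial and Dirichlet boundaries, where present.

In the Dirichlet case $m$ is Lebesgue measure. In the Neumann case it is Lebesgue measure plus surface measure on the lateral boundary. Let $Gf$ solve $Ly=f\,m$. Then the interior values of $f$ are a source and its boundary values are Neumann data. Distributed, subdomain and boundary control correspond to different choices of $\Sigma$.

Fix $s>d+2$ with $s\ge r$. Let $X$ be $W^{1,s'}(\Omega)$ or $W_0^{1,s'}(\Omega)$, according to the boundary condition. In the parabolic case, let $X$ consist of the $L_{s'}$-functions of time with values in that space. By (B1), the solution operator $R:X^*\to C(Q)$ is compact.

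Let $C_\rho(x)=\Omega\cap B_\rho(x)$ in the elliptic case. For $x=(t,\xi)$ in the parabolic case, let $C_\rho(x)=(t-2\rho^2,t-\rho^2)\times(\Omega\cap B_\rho(\xi))$.

**Proposition 5.1.** *These operators $G$ satisfy Framework 2.5(ii) and Assumption 2.6, and one may take $Y=L_r(m)$. If $y^\sharp(x)$ exists at $x\in Q\setminus Q_0$, then, with respect to Lebesgue measure,*
$$\lim_{\rho\to0}\frac1{|C_\rho(x)|}\int_{C_\rho(x)}|y-y^\sharp(x)|=0. \tag{17}$$

*Proof.* By the trace theorem, $L_s(m)$ maps continuously into $X^*$. So $G:L_s(m)\to C(Q)$ is compact. The adjoint problem is of the same type after time reversal. By duality, $G$ extends continuously to $L_1(m)\to X\hookrightarrow L_1(m)$. Interpolation gives continuity on $L_r(m)$.

We use the following comparison principle, which is obtained by testing with $w^+$. Let $w$ be the sum of an element of $\operatorname{ran}R$ and a smooth function. Suppose that $w\le0$ on $Q_0$, and that $Lw=g\,m$ with $g$ bounded and $g\le0$ a.e. on $\{w>0\}$. Then $w\le0$. The choice $w=Gf-c$ proves Assumption 2.6(i).

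For (ii), choose a smooth $\psi$ with $\phi+\varepsilon/3\le\psi\le\phi+2\varepsilon/3$. Bounded functions separate the points of the reflexive space $X$, so they are dense in $X^*$. Hence there is $h\in L_\infty(m)$ with $\|R(L\psi-h)\|_{C(Q)}\le\varepsilon/3$. The function $\chi=\psi-R(L\psi-h)$ satisfies
$$L\chi=h\,m,\qquad\phi\le\chi\le\phi+\varepsilon.$$
Let $f$ be bounded with $Gf\le\phi$ a.e. on $\{f>0\}$. Put $E=\{Gf>\phi\}$, $M=\|h\|_{L_\infty}$, and $w=Gf-MG1_E-\chi$. The set $\{w>0\}$ lies in $E$, where $f-M-h\le0$ a.e. Comparison gives $w\le0$, so
$$Gf\le\phi+\varepsilon+CM\,m(E)^{1/s}.$$
Since $C$ and $M$ do not depend on $f$, this proves (ii) with $2\varepsilon$ in place of $\varepsilon$.

Finally, take $u_k,f$ from (8). By (B2) and monotone convergence, the mean of $Gf$ over $C_\rho(x)$ is at most $C\,Gf(x)$ for small $\rho$. The upper limit of the means in (17) is therefore at most $2^{-k}C\,Gf(x)+|Gu_k(x)-y^\sharp(x)|$. This tends to zero as $k\to\infty$. □

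### 5.3 Distributed and boundary control

We remain in the setting of Section 5.2. States lie in $X$, so continuous bounds that hold almost everywhere in the domain also hold for the traces. For $\nu\in M(Q)$, the function $R^*\nu\in X$ is the solution by transposition of $L^*p=\nu$.

**Corollary 5.2.** *Let $U=L_2(\Sigma)$ and $j=\frac12\|y-y_d\|_{L_2}^2+\frac\alpha2\|u\|_U^2$, with $y_d\in L_2$ and $\alpha>0$. Let the bounds be as in Frameworks 2.4 and 2.5, and assume that there is a Slater control in $L_s(\Sigma)$. A feasible $\bar u$ is optimal if and only if there is $\mu\in M(Q)$ satisfying* (11) *such that*
$$p=R^*(\bar y-y_d+\mu),\qquad\bar u=\operatorname{Proj}_{[u_a,u_b]}(-p/\alpha)\quad\text{a.e. on }\Sigma.$$
*In this case $\bar y$ has the value $y_b(x)$ in the sense of* (17) *at $\mu^+$-almost every $x$, and the value $y_a(x)$ at $\mu^-$-almost every $x$.*

*Proof.* Combine Theorem 3.8 and Proposition 5.1. On $Q_0$ every state has precise value $0$, which lies strictly between the bounds by the Slater condition. Hence (11) gives $|\mu|(Q_0)=0$. □

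Next we consider a nonconvex problem. Let $\Phi,\Psi:Q\times\mathbb R\to\mathbb R$ be continuous, with continuous derivatives $\Phi_y\ge0$ and $\Psi_y$. They act in the domain only, so their superposition operators are set to zero on the boundary. Let $j_0:U\to\mathbb R$ be convex and continuous, and let $y_a,y_b\in C(Q)$. The problem is
$$\min\ j_0(u)+\int\Psi(y)\,dm\quad\text{s.t.}\quad y=G(u-\Phi(y)),\quad u\in\mathcal U,\quad y_a\le y\le y_b. \tag{18}$$

**Theorem 5.3.** *Let $(\bar u,\bar y)$ be a local minimizer of* (18) *in $U\times L_\infty(m)$. Put $a_1=\Phi_y(\bar y)$, and let $G_1$ be the solution operator with $a$ replaced by $a+a_1$. Assume that, for some $\check u\in\mathcal U\cap L_s(\Sigma)$ and $\tau>0$,*
$$y_a+\tau\le\bar y+G_1(\check u-\bar u)\le y_b-\tau\quad\text{a.e.}$$
*Then there are $j_u^*\in\partial j_0(\bar u)$ and $\mu\in M(Q)$ such that* (10) *and* (11) *hold with $p=G_1^*(\Psi_y(\bar y)\,m+\mu)$. Precise values are formed with $G_1$.*

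*Proof.* The identities $G-G_1=Ga_1G_1=G_1a_1G$ hold on bounded functions and extend to $L_1(m)$. For bounded $y$, the state equation is therefore equivalent to
$$H(y):=y+G_1(\Phi(y)-a_1y)=G_1u.$$
The map $H$ is continuously differentiable on $L_\infty(m)$, and $H'(\bar y)=I$.

Let $u\in\mathcal U$ and $z=G_1(u-\bar u)$. Suppose that $\bar y+z$ satisfies both bounds with a positive margin. Then $z$ is bounded. By the inverse function theorem, the control $\bar u+\lambda(u-\bar u)$ has a state $\bar y+\lambda z+o(\lambda)$ in $L_\infty(m)$. This state is feasible for small $\lambda>0$, because the margin of $\bar y+\lambda z$ is at least proportional to $\lambda$. Local optimality and convexity of $j_0$ give
$$j_0(u)-j_0(\bar u)+\int\Psi_y(\bar y)\,G_1(u-\bar u)\,dm\ge0.$$
Convex combinations with $\check u$ extend this inequality to all $u\in\mathcal U$ with $y_a\le\bar y+G_1(u-\bar u)\le y_b$.

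The function $\bar y-G_1\bar u=G_1(a_1\bar y-\Phi(\bar y))$ is continuous and equals its precise value everywhere. So $\bar u$ solves a convex problem in Framework 2.5, with operator $G_1$ and bounds shifted by this function. Apply Theorem 3.8. □

### 5.4 Three examples

In the first two examples $\Omega$ is the unit ball of $\mathbb R^3$, and
$$-\Delta y+y=0,\qquad\partial_\nu y=u,\qquad U=L_2(\Gamma),\qquad j=\tfrac12\|u-u_d\|_U^2.$$
The map $u\mapsto y|_\Gamma$ is diagonal in spherical harmonics and is an isomorphism from $L_2(\Gamma)$ onto $H^1(\Gamma)$. Hence a measure $\mu$ on $\Gamma$ is determined by $G^*\mu|_\Gamma$. This function lies in $L_2(\Gamma)$, that is, $\mu$ extends to an element of $\tilde Y^*$, exactly when $\mu\in H^{-1}(\Gamma)$.

**Example 5.4 (No multiplier in $\tilde Y^*$).** Let $\mathcal U=\{u\ge0\}$. Let $x_0$ be the north pole and $\bar u$ the indicator function of the southern hemisphere. Put
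$$y_a\equiv-\infty,\qquad y_b=G\bar u+|x-x_0|,\qquad q=G^*\delta_{x_0},\qquad u_d=(1+q)\bar u.$$
The kernel $q$ is positive, and it is bounded on the southern hemisphere. So $u_d$ is bounded and $0$ is a Slater control. Since $\bar u-u_d+q=q(1-\bar u)$, Theorem 3.8 shows that $\bar u$ is optimal, with $\mu=\delta_{x_0}$.

A functional $y^*\in\tilde Y^*$ satisfying (4) would restrict to a multiple of $\delta_{x_0}$ on $C(Q)$. As $\delta_{x_0}\notin H^{-1}(\Gamma)$, this forces $y^*=0$. Then (4) gives $\bar u=u_d$, which is false. Thus (1) cannot simply be deleted from [17, Theorem 3.4].

**Example 5.5 (A bilateral multiplier that does not split).** We adapt a construction known from the bilateral obstacle problem, see [14, Example 3.6] and [19]. Let $\mathcal U=U$, $y_a=-1$ and $y_b=1$.

Use the conformal coordinates $t=\operatorname{artanh}x_3$ and longitude $\vartheta$. The Dirichlet integral on $\Gamma$ then equals $\iint(\varphi_t^2+\varphi_\vartheta^2)\,dt\,d\vartheta$. Hence $\varphi_0=\max(t,1)^{1/3}$ belongs to $H^1(\Gamma)$. Define $\bar u\in L_2(\Gamma)$ by $\bar y|_\Gamma=\cos(\pi\varphi_0)$. Then $|\bar y|<1$ in $\Omega$, and $\bar y$ is discontinuous at the north pole.

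Let $\omega_k$ be the uniform probability measure on the circle $t=k^3$, and put
$$\mu=\sum_{k\ge2}(-1)^kk^{-2}(\omega_k-\omega_{k+1}).$$
For smooth $\varphi$, the Cauchy–Schwarz inequality gives
$$|\langle\omega_k-\omega_{k+1},\varphi\rangle|\le Ck\,\|\nabla\varphi\|_{L_2(\{k^3<t<(k+1)^3\})}.$$
Summation shows that $\mu\in H^{-1}(\Gamma)$. We may therefore take $u_d=\bar u+G^*\mu|_\Gamma$.

The coefficient of $\omega_k$ in $\mu$ has sign $(-1)^k$ and modulus at least $k^{-2}$. Near this circle $\bar u$ and $\bar y$ are smooth, so Propositions 3.5 and 5.1 give $\bar y^\sharp=(-1)^k$ on it. By Theorem 3.8, $\bar u$ is optimal.

Any multiplier in the sense of Theorem 3.1 or of (4) vanishes in $\Omega$, where the bounds are inactive. Its potential on $\Gamma$ is $u_d-\bar u$, so it equals $\mu$. However, $\int\varphi_0\,d\mu^\pm=\infty$, while the Lipschitz functions $\min(\varphi_0,n)$ are bounded in $H^1(\Gamma)$. So $\mu\in\tilde Y^*$, but neither $\mu^+$ nor $\mu^-$ belongs to $\tilde Y^*$.

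**Example 5.6 (Missing maximum principle).** Positivity of $G$ cannot replace Assumption 2.6. Let $Q=\Sigma=\{1,2,\dots\}\cup\{\infty\}$, with $m(\{n\})=32^{-n}$ and $m(\{\infty\})=0$. Put
$$(Gu)_n=2^{-n}\big(u_n+\tfrac14u_{n+1}\big).$$
This positive operator is bounded on $L_1(m)$ and $L_2(m)$. It maps $L_6(m)$ compactly into $C(Q)$, because $|(Gu)_n|\le C2^{-n/6}\|u\|_{L_6}$.

Minimize $-u_1/4$ over $L_2(m)$ subject to $|Gu|\le1$. For $\mu=\sum_n(-1)^{n+1}2^{-n}\delta_n$, telescoping gives $\int Gu\,d\mu=u_1/4$ for all $u\in L_6(m)$. The control $\hat u_n=(-2)^{n+1}$ has the state $(-1)^{n+1}$. It therefore satisfies (10) and (11), with ordinary point values.

Yet $\hat u$ is not optimal. The sequence $e_n=(-4)^{n-1}$ lies in $L_2(m)$, satisfies $Ge=0$, and has $e_1>0$. Density fails too, since bounded feasible controls satisfy $u_1\le4$, whereas $(\hat u+e)_1=5$.

## 6 Conclusion and Outlook

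Schiela's decomposition condition can be weakened so that all pointwise control bounds are covered. Under a maximum principle and a regular Slater condition, the classical pointwise system characterizes optimality for continuous scalar state bounds, even when the optimal state is discontinuous.

The truncation argument uses that the state is scalar and that its bounds are imposed throughout the control region. For gradient constraints, for systems, and for bounds on smaller sets, Theorem 3.3 remains available. We have not proved pointwise complementarity in those cases.

## References

[1] J.-J. Alibert and J.-P. Raymond. Boundary control of semilinear elliptic equations with discontinuous leading coefficients and unbounded controls. *Numer. Funct. Anal. Optim.*, 18:235–250, 1997.

[2] H. Brezis and F. E. Browder. A property of Sobolev spaces. *Comm. Partial Differential Equations*, 4:1077–1083, 1979.

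[3] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[4] E. Casas. Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.*, 31:993–1006, 1993.

[5] E. Casas, K. Chrysafinos, and M. Mateos. Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114, 2026.

[6] C. Christof and B. Vexler. New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. *ESAIM Control Optim. Calc. Var.*, 27:4, 2021.

[7] K. Disser, A. F. M. ter Elst, and J. Rehberg. Hölder estimates for parabolic operators on domains with rough boundary. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 17:65–79, 2017. Numbering follows arXiv:1503.07035.

[8] J. L. Doob. *Classical Potential Theory and Its Probabilistic Counterpart.* Springer, 1984.

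[9] I. Ekeland and R. Témam. *Convex Analysis and Variational Problems.* SIAM, 1999.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2nd edition, 1983.

[11] M. Hintermüller, C. N. Rautenberg, and S. Rösel. Density of convex intersections and applications. *Proc. R. Soc. A*, 473:20160919, 2017.

[12] G. A. Hunt. Markoff processes and potentials II. *Illinois J. Math.*, 1:316–369, 1957.

[13] H. Lewy and G. Stampacchia. On the regularity of the solution of a variational inequality. *Comm. Pure Appl. Math.*, 22:153–188, 1969.

[14] A.-T. Rauls and S. Ulbrich. On the characterization of generalized derivatives for the solution operator of the bilateral obstacle problem. arXiv:2008.04358, 2020.

[15] S. M. Robinson. Regularity and stability for convex multivalued functions. *Math. Oper. Res.*, 1:130–143, 1976.

[16] R. T. Rockafellar. *Conjugate Duality and Optimization.* SIAM, 1974.

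[17] A. Schiela. State constrained optimal control problems with states of low regularity. ZIB-Report 08-24, 2008; *SIAM J. Control Optim.*, 48:2407–2432, 2009. Numbering follows the report.

[18] N. S. Trudinger. Pointwise estimates and quasilinear parabolic equations. *Comm. Pure Appl. Math.*, 21:205–226, 1968.

[19] G. Wachsmuth. Pointwise constraints in vector-valued Sobolev spaces. *Appl. Math. Optim.*, 77:463–497, 2018.

## A Tools from Convex and Functional Analysis

All spaces below are Banach spaces. For (A1) and (A2) see [9, Chapter I].

**(A1)** Let $j$ be convex and continuous, $T$ bounded and linear, and $C$ convex. A point $\bar u\in C$ minimizes $j\circ T$ on $C$ if and only if some $j^*\in\partial j(T\bar u)$ satisfies $\langle T^*j^*,u-\bar u\rangle\ge0$ for all $u\in C$.

**(A2)** A convex function with values in $[-\infty,\infty]$ that is finite at a point and bounded above near it is proper and has a subgradient there.

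**(A3)** (Robinson–Ursescu theorem [15].) Let $T$ be bounded and linear, $C$ closed and convex, and $c\in C$. If $TC-Tc$ is absorbing, then $T$ maps each neighbourhood of $c$ in $C$ onto a neighbourhood of $Tc$.

**(A4)** (Closed range theorem.) A closed, densely defined, injective operator with closed range has a surjective adjoint.

## B Tools from Regularity Theory

We use the setting of Section 5.2.

**(B1)** For $s>d+2$, the solution operator $R:X^*\to C(Q)$ is compact.

For $a=1$, the solution operator $R_1$ maps $X^*$ continuously into a Hölder space [7, Theorems 2.8, 4.5 and 4.6]. For general $a$, the operator $I+R_1(a-1)$ is a compact perturbation of the identity on $C(Q)$. It is injective by uniqueness of weak solutions. Hence $R=(I+R_1(a-1))^{-1}R_1$ is compact.

**(B2)** For $x\in Q\setminus Q_0$ there are $C,\rho_0>0$ such that
$$\frac1{|C_\rho(x)|}\int_{C_\rho(x)}Gf\le C\,Gf(x)\qquad\text{for all }0\le f\in L_\infty(m)\text{ and }0<\rho<\rho_0.$$

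This is the weak Harnack inequality for the continuous nonnegative supersolution $Gf$. See [10, Theorem 8.18] for the elliptic case and [18] for the parabolic case. At a Neumann boundary point, flatten the boundary by a bi-Lipschitz map and reflect evenly. This produces a supersolution of an equation with bounded measurable coefficients, to which the interior inequality applies.
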